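# Sharp Degree Thresholds for Optimizing Pure Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sellke showed that polynomials of degree $o(N)$ cannot optimize certain mean-field spin glasses, while degree $O_\varepsilon(N)$ suffices to come within $\varepsilon$ of the ground state energy. For polynomial algorithms with bounded second moment, we locate the transition with its leading constant in two settings. In the pure spherical $p$-spin model, for every $p\ge3$, the threshold for approximating the ground state is degree $c_p^2N/4$, where $-c_p$ is the slope of the complexity at the ground state energy. Below it, some fixed accuracy is attained with probability $o(1)$. Above it, every fixed accuracy is attained with probability arbitrarily close to $1$. In the pure Ising $p$-spin model, the threshold for reaching any fixed energy $E\in(0,\sqrt{2\log2})$ is $(E^2/4+o_{p\to\infty}(1))N$. The lower bounds replace the usual overlap gap interpolation by a dimension count.

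## 1 Introduction

Low degree polynomials are a standard model of computation for random optimization, and the overlap gap property has been the main tool for proving that they fail [GJW20, BH21]. Huang and Sellke [HS25] strengthened this method to give *strong low degree hardness*, meaning success probability $o(1)$, at all degrees $o(N)$. For spin glasses they also showed that the order of magnitude cannot be improved. Degree $C(\varepsilon)N$ suffices to come within $\varepsilon$ of the optimum, for an unspecified constant $C(\varepsilon)$.

These results leave open what happens at degree $\theta N$. The success probability might grow gradually with $\theta$, and greater accuracy might require ever larger $\theta$. We therefore ask: *at what degree does strong low degree hardness end?*

We show that for approximate ground states of pure spherical models it ends abruptly, at an explicit degree beyond which every accuracy is attainable. For pure Ising models we find the entire trade-off between degree and energy in the limit of large $p$.

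### 1.1 Models and Main Results

Fix $p\ge3$ and let $G\in(\mathbb R^N)^{\otimes p}$ have IID standard Gaussian entries. We consider
$$h(x)=h_G(x)=N^{-1/2}\langle G,x^{\otimes p}\rangle$$
on the unit sphere $\mathbb S\subset\mathbb R^N$ and on the cube $\Sigma=\{\pm N^{-1/2}\}^N$. In the notation of [HS25], $h(x)=H_N(\sqrt Nx)/N$. Let $\operatorname{sgn}:\mathbb R^N\to\Sigma$ be the rescaled coordinatewise sign, with $0$ counted as positive.

**Definition 1.** A **$(\theta,C)$-algorithm** is a map $A=A_N(G,\omega)\in\mathbb R^N$, where $\omega$ is independent of $G$, with the following two properties. For each $\omega$, its coordinates are polynomials in $G$ of degree at most $\theta N$. Also, $\mathbb E\|A\|^2\le C$.

- $A$ **reaches $E$ on the sphere** if $\|A\|\ge1$ and $h(A/\|A\|)\ge E$.
- $A$ **reaches $E$ on the cube** if $h(\operatorname{sgn}(A-U))\ge E$, where $U$ is independent and uniform on $[-N^{-1/2},N^{-1/2}]^N$.

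Up to scaling, these are the radial rounding of [GJW20] and the randomized rounding of [HS25]. The constants $\theta,C>0$ do not depend on $N$.

Let $E_\infty=2\sqrt{(p-1)/p}$ and let $\mu$ be the semicircle law on $[-pE_\infty,pE_\infty]$. For $u>E_\infty$, the complexity of critical points at energy $u$ is [ABČ13]
$$\Theta(u)=\frac{1-\log p-u^2}{2}+\Phi(u),\qquad \Phi(u)=\int\log(pu-t)\,\mu(dt).$$
Its unique zero $E_0$ is the limiting value of $\max_{\mathbb S}h$. The function
$$y(u)=-\Theta'(u)=u-p\int\frac{\mu(dt)}{pu-t}=u-\frac{2}{E_\infty^2}\Big(u-\sqrt{u^2-E_\infty^2}\Big)\tag{1.1}$$
is positive and increasing. Set
$$c_p=y(E_0),\qquad \theta_*=c_p^2/4.$$
For example, $\theta_*\approx0.098$ when $p=3$.

**Theorem 1.1.** *Let $p\ge3$.*

*(I) If $\theta<\theta_*$, there is $\varepsilon=\varepsilon(p,\theta)>0$ such that for every $C$, any $(\theta,C)$-algorithm reaches $E_0-\varepsilon$ on the sphere with probability $o(1)$.*

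*(II) If $\theta>\theta_*$, then for every $\varepsilon>0$ there are $C=C(p,\theta,\varepsilon)$ and a deterministic $(\theta,C)$-algorithm with the following property. For large $N$, with probability at least $1-\varepsilon$, it reaches $E_0-\varepsilon$ on the sphere and $A/\|A\|$ lies within distance $\varepsilon$ of a global maximizer.*

Thus greater accuracy and higher success probability are paid for entirely by $C$. No value of $C$ compensates for degree below $\theta_*N$.

**Theorem 1.2.** *Let $0<E<\sqrt{2\log2}$ and $\theta>0$. For all $p\ge p_0(E,\theta)$:*

*(I) If $\theta<E^2/4$, then for every $C$, any $(\theta,C)$-algorithm reaches $E$ on the cube with probability $o(1)$.*

*(II) If $\theta>E^2/4$, then for every $\varepsilon>0$ there are $C$ and a $(\theta,C)$-algorithm which, for large $N$, reaches $E$ on the cube with probability at least $1-\varepsilon$.*

The limiting Ising ground state energy is at most $\sqrt{2\log2}$, so Theorem 1.2 covers the whole range of energies as $p\to\infty$. In particular, strong low degree hardness for Ising near-ground states holds up to degree $(\frac12\log2-o_{p\to\infty}(1))N$.

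### 1.2 Discussion of Earlier Work

The closest results are in [HS25, Section 3]. For pure Ising models with even $p\ge4$, the probability of finding a near-ground state at degree $D=o(N)$ is bounded there by $(D/N)^{c}$. A bound of this form does not vanish at any linear degree. The upper bound in [HS25] is a Hermite truncation of a Gibbs barycenter, and applies to general Ising and spherical mixtures. We borrow the idea of truncating a weighted sum of good states, but the sharp constant requires different weights.

Other work concerns the *energy* at which hardness begins. On the sphere, energies approaching $E_\infty$ are reached in polynomial time [Sub21]. They cannot be exceeded by Lipschitz algorithms ([HS21], for even $p$) or by constant degree polynomials [Sel25]. For Ising models with large $p$, a multi-overlap gap property was proved in [GJK23]. To our knowledge, the leading constant of the *degree* at which hardness ends had not been determined for any spin glass.

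Huang and Sellke discuss a heuristic correspondence between degree and the logarithm of running time. For large $p$, random guessing reaches energy $E$ on the cube after about $e^{NE^2/2}$ trials. The threshold degree in Theorem 1.2 is half the logarithm of this number. Our theorems concern degree only, and make no claim about running time.

We do not determine the threshold for Ising models at fixed $p$, for intermediate energies on the sphere, or for gapped states of the Sherrington–Kirkpatrick model.

### 1.3 Proof Ideas

**Lower bounds.** Suppose the algorithm finds a state $\sigma$. Subtracting $RN^{-1/2}\sigma^{\otimes p}$ from $G$ lowers $Nh(\sigma)$ by a constant $R$, and makes the pair $(G,\sigma)$ more likely by a factor $e^{yR}$. Here $y\approx c_p$ on the sphere and $y\approx E$ on the cube. So an algorithm that succeeds with constant probability must output, on average, at least of order $e^{yR}$ different states as its input ranges over a ball of radius $R/\sqrt N$.

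On such a ball, a polynomial of degree $\theta N$ stays close to a subspace of dimension $O(e^{2R\sqrt\theta})$. Our main landscape result is that a subspace of bounded dimension $d$ comes close to only $O(d)$ different good states. Letting $R\to\infty$ gives $2\sqrt\theta\ge y$.

**Upper bounds.** The highest energies form a Poisson process of intensity $e^{-yx}dx$. Under noise of strength $1/N$ they move as Brownian motions with drift $-y$; on the sphere this is due to Subag and Zeitouni [SZ17]. The generator $f''-yf'$ has spectrum $(-\infty,-y^2/4]$ on $L^2(e^{-yx}dx)$. We show that this operator determines the limiting Hermite spectrum of sums $\sum_\sigma f(\text{energy of }\sigma)\,\sigma$.

We then need $f$ to lie near the edge of the spectrum and still single out the best state. This is possible because band-limited functions are dense on a half-line, a form of superoscillation [Ber94].

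### 1.4 Notations and Preliminaries

Tensors carry the Euclidean norm, and $B_R(G)=\{G':\|G'-G\|\le R/\sqrt N\}$. If $G'\in B_R(G)$, then $|h_{G'}-h_G|\le R/N$ on $\mathbb S$. We write $\Pi_Z$ for orthogonal projection onto $Z$, and $F^{=j}$ for the degree $j$ Hermite component of $F$ in the variable $G$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

Put $K=10p$. A standard union bound over a $1/(2p)$-net shows that with high probability
$$\|G\|_{\rm inj}:=\max_{x_1,\dots,x_p\in\mathbb S}\langle G,x_1\otimes\dots\otimes x_p\rangle\le K\sqrt N.\tag{1.2}$$
On this event, $\nabla^kh$ has operator norm at most $p^kK$ on the unit ball.

Our lower bound proofs bound the success probability by an affine function of $C$, with error terms that do not depend on the algorithm. By conditioning on $\omega$ and averaging, it therefore suffices to treat deterministic algorithms.

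### 1.5 Local Dimension of Low Degree Algorithms

The lower bounds use only the following property of polynomials.

**Lemma 1.3.** *Let $A$ be a deterministic $(\theta,C)$-algorithm and let $R>0$. There is a function $D_R(G)\ge0$ with $\mathbb ED_R\le Ce^{2R\sqrt\theta}$ such that the following holds. For every $G$ and $\eta>0$, some subspace $Z$ of dimension at most $D_R(G)/\eta^2$ satisfies*
$$\operatorname{dist}(A(G'),Z)\le\eta\qquad\text{for all }G'\in B_R(G).$$

*Proof.* View $\Delta_k=(\theta N)^{-k/2}\nabla^kA(G)$ as a linear map from the $k$-th tensor power of the disorder space to $\mathbb R^N$. The Hermite expansion gives
$$\mathbb E\|\Delta_k\|_{\rm HS}^2=(\theta N)^{-k}\sum_{j\le\theta N}j(j-1)\cdots(j-k+1)\,\mathbb E\|A^{=j}\|^2\le C.$$
Let $w_k=(R\sqrt\theta)^k/k!$. If $G'=G+RN^{-1/2}v$ with $\|v\|\le1$, then Taylor's formula reads $A(G')=\sum_kw_k\Delta_kv^{\otimes k}$. By Cauchy–Schwarz, for every $x\in\mathbb R^N$,
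$$\langle x,A(G')\rangle^2\le\Big(\sum_kw_k\|\Delta_k^*x\|\Big)^2\le\langle x,\Lambda x\rangle,\qquad\Lambda=e^{R\sqrt\theta}\sum_kw_k\Delta_k\Delta_k^*.$$
Take $D_R=\operatorname{tr}\Lambda$, and let $Z$ be spanned by the eigenvectors of $\Lambda$ with eigenvalue above $\eta^2$. ∎

## 2 Hardness Below the Threshold on the Sphere

In this section we prove Theorem 1.1(I). Let $\mathcal C_E=\mathcal C_E(G)$ be the set of critical points of $h$ on $\mathbb S$ with $h\ge E$. Let $M_x$ be the restriction of the Euclidean Hessian $\nabla^2h(x)$ to $x^\perp$, so that the Riemannian Hessian is $M_x-ph(x)$. A *$\gamma$-well* is a critical point whose Riemannian Hessian is at most $-\gamma$.

### 2.1 Preliminary Estimates

For fixed $\sigma$, the matrix $M_\sigma$ is a rescaled GOE matrix with limiting spectrum $\mu$, independent of $\nabla h(\sigma)$ [ABČ13]. Adding a multiple of $\sigma^{\otimes p}$ to $G$ changes neither $M_\sigma$ nor the criticality of $\sigma$.

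Let $G^\sigma$ have the law of $G$ conditioned on the Euclidean gradient $\nabla h(\sigma)$ vanishing. For measurable $\phi\ge0$, the Kac–Rice formula states that
$$\mathbb E\sum_{\sigma\text{ critical}}\phi(G,\sigma)=\mathsf c_N\int_{\mathbb R}e^{-Nu^2/2}\,\mathbb E\Big[|\det(pu-M_\sigma)|\,\phi\big(G^\sigma+\sqrt Nu\,\sigma^{\otimes p},\sigma\big)\Big]du.\tag{2.1}$$
On the right, $\sigma$ is uniform on $\mathbb S$ and $\mathsf c_N=(e/p)^{N/2}e^{o(N)}$.

**Proposition 2.1.** *There are $E_1\in(E_\infty,E_0)$, $\gamma\in(0,p(E_1-E_\infty))$ and $\delta_N\to0$ such that with high probability:*

*(a) The bound (1.2) holds and $|\max_{\mathbb S}h-E_0|\le\delta_N$.*

*(b) For all $x\in\mathbb S$, the spectral measure of $M_x$ is within $W_1$-distance $\delta_N$ of $\mu$.*

*(c) Every $\sigma\in\mathcal C_{E_1}$ has $M_\sigma\preceq pE_1-\gamma$, and hence is a $\gamma$-well.*

*In addition:*

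*(d) For every $q>0$ there is $E<E_0$ such that, with high probability, $|\langle\sigma,\sigma'\rangle|\le q$ for all $\sigma\ne\pm\sigma'$ in $\mathcal C_E$.*

*Proof.* The convergence of the maximum is proved in [ABČ13, Sub17a]. Together with it, [Sub17b, Corollary 13] gives (d).

For fixed $x$, the distance in (b) has mean $o(1)$. It is $O(1/N)$-Lipschitz in $G$ by the Hoffman–Wielandt inequality, so it exceeds its mean by $N^{-1/4}$ with probability at most $e^{-cN^{3/2}}$. A union bound over a $1/N$-net, combined with (1.2), gives (b).

Applying (b) to a logarithm truncated from below yields
$$|\det(pu-M_x)|\le e^{N\Phi(u)+o(N)},\tag{2.2}$$
uniformly over $x\in\mathbb S$ and $u$ in compact subsets of $(E_\infty,\infty)$.

For (c), fix $\lambda\in(pE_\infty,pE_0)$. For fixed $\sigma$ we have $\mathbb P[\lambda_{\max}(M_\sigma)>\lambda]\le e^{-cN}$. By (2.1) and (2.2), on the event (a)–(b) the expected number of $\sigma\in\mathcal C_{E_1}$ with $\lambda_{\max}(M_\sigma)>\lambda$ is at most $e^{N(\Theta(E_1)-c)+o(N)}$. Choose $E_1\in(\lambda/p,E_0)$ with $\Theta(E_1)<c$, and set $\gamma=pE_1-\lambda$. ∎

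By Taylor expansion, there is $r=r(p)\in(0,1/4)$ with the following property whenever $\|G\|_{\rm inj}\le2K\sqrt N$. Each $\gamma/2$-well $\sigma$ is the only critical point within distance $r$ of itself, and
$$h(x)\le h(\sigma)-\gamma\|x-\sigma\|^2/8\qquad\text{for }x\in\mathbb S,\ \|x-\sigma\|\le r.\tag{2.3}$$

**Lemma 2.2.** *There is $E_2\in(E_1,E_0)$ such that, on the event (a)–(c) and for large $N$, each $x\in\mathbb S$ with $h(x)\ge E_2$ is within distance $r/4$ of a critical point $\sigma$ with $h(\sigma)\ge h(x)$.*

*Proof.* Take $E_2>E_0-\gamma r^2/128$. Let $\sigma$ maximize $h$ over the connected component of $\{h\ge h(x)\}$ containing $x$. Then $\sigma$ is critical, hence a $\gamma$-well. By (2.3) and (a), $h<E_2$ at distance exactly $r/4$ from $\sigma$. The component therefore lies within that distance. ∎

### 2.2 Few Deep Wells Lie Near a Subspace

Pairwise near-orthogonality is too weak for our purposes, because a space of dimension $d$ contains $e^{\Omega(d)}$ nearly orthogonal vectors. We need an estimate involving arbitrarily many wells, at an energy that does not depend on their number.

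For unit vectors $\sigma_1,\dots,\sigma_m$, write
$$V_j=\operatorname{span}(\sigma_1,\dots,\sigma_j),\qquad a_j=\|\Pi_{V_{j-1}}\sigma_j\|^2,\qquad z_j=\sigma_j-\Pi_{V_{j-1}}\sigma_j.$$

**Lemma 2.3.** *There is $\alpha=\alpha(p)\in(0,1/2]$ such that for every $\kappa>0$, some $E<E_0$ has the following property. For each fixed $m$, with high probability every sequence $\sigma_1,\dots,\sigma_m\in\mathcal C_E$ with $\max_ja_j\le\alpha$ satisfies $\sum_ja_j\le\kappa m$.*

*Proof.* We first check that $E_0<\sqrt p$. Expanding the logarithm and keeping only the second moment of $\mu$ gives $\Phi(u)\le\log(pu)-\frac{p-1}{2pu^2}$. Hence
$$\Theta(\sqrt p)\le\log p-\frac{p-1}2-\frac{p-1}{2p^2}<0\qquad(p\ge3).$$
Fix $\bar E\in(E_0,\sqrt p)$.

We use the $m$-point Kac–Rice formula to count violating sequences with energies $u_j\in[E,\bar E]$, on the event (a)–(b) of Proposition 2.1. The Hessian determinants are bounded by (2.2). It remains to bound the joint density of the Euclidean gradients $(\nabla h(\sigma_j))_j$ at $(pu_j\sigma_j)_j$.

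Write $Q_{ij}=\langle\sigma_i,\sigma_j\rangle$. Then
$$N\operatorname{Cov}\big(\langle\nabla h(\sigma_i),w\rangle,\langle\nabla h(\sigma_j),w'\rangle\big)=pQ_{ij}^{p-1}\langle w,w'\rangle+p(p-1)Q_{ij}^{p-2}\langle w,\sigma_j\rangle\langle w',\sigma_i\rangle.\tag{2.4}$$
In particular, the components of the gradients in $V_m$ and in $V_m^\perp$ are independent.

*Components in $V_m^\perp$.* These form $N-m$ independent Gaussian vectors with covariance $(pQ_{ij}^{p-1}/N)_{ij}$. The tensor $\sigma_j^{\otimes(p-1)}$ has squared distance $1-a_j^{p-1}$ from $V_{j-1}^{\otimes(p-1)}$. Hence $\det(Q_{ij}^{p-1})\ge\prod_j(1-a_j^{p-1})$, and the density at zero is at most
$$e^{o(N)}\prod_j\Big(\frac{N}{2\pi p\,(1-a_j^{p-1})}\Big)^{N/2}.$$

*Components in $V_m$.* Since $p\ge3$, the $m^2$ symmetrizations of $\sigma_i\otimes\sigma_j^{\otimes(p-1)}$ are distinct monomials in linearly independent vectors. So these components form a nondegenerate Gaussian vector. As $Q$ ranges over a compact set of positive definite matrices, its normalizing constant is $N^{O(1)}$.

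By (2.4), the variables $\langle\nabla h(\sigma_j),z_j\rangle$ are independent. With $b_j=1-a_j$, they have variances $pb_j(1+(p-1)b_j)/N$ and prescribed values $pu_jb_j$. By Bessel's inequality, the density is at most
$$e^{o(N)}\prod_j\exp\Big(-\frac N2\cdot\frac{pu_j^2b_j}{1+(p-1)b_j}\Big).$$

*Volume.* The sphere has area $(2\pi e/N)^{N/2}e^{o(N)}$. For independent uniform points, the $a_j$ with $j\ge2$ are independent $\mathrm{Beta}(\frac{j-1}2,\frac{N-j+1}2)$ variables. Their densities on $(0,1/2]$ are at most $N^{O(1)}a^{-1/2}(1-a)^{N/2}$.

Multiplying these factors, the expected count is at most $\exp(N\sup\sum_j\Psi(u_j,a_j)+o(N))$, where the supremum is over violating sequences and
$$\Psi(u,a)=\Theta(u)+\frac12\log\frac{1-a}{1-a^{p-1}}+\frac{u^2a}{2(p-(p-1)a)}.$$
We have $\partial_a\Psi(u,0)=(u^2/p-1)/2$, and $\bar E^2<p$. So there are $\alpha,c>0$, depending only on $p$, such that $\Psi(u,a)\le\Theta(u)-ca$ for $a\le\alpha$ and $u\le\bar E$. Any $E$ with $\Theta(E)<c\kappa$ makes the expected count exponentially small. ∎

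Lemma 2.3 does not constrain a well that is already close to the span of earlier ones. A greedy ordering and an induction show that such wells are rare.

**Proposition 2.4.** *There is $E_3<E_0$ such that for each fixed $m$, the following holds with high probability. For every subspace $Z$, any set of at most $m$ points of $\mathcal C_{E_3}$, all within distance $1/2$ of $Z$, has at most $7\dim Z$ elements.*

*Proof.* Choose $E_3$ using Proposition 2.1(d) with $q=\alpha/4$, and Lemma 2.3 with $\kappa=\alpha^3/136$. We assume their conclusions for all sequences of length at most $m$.

We claim that every $I\subseteq\mathcal C_{E_3}$ with $|I|\le m$ and no antipodal pair satisfies
$$\sum_{\sigma\in I}\|\Pi_Z\sigma\|^2\le2\dim Z+\frac\alpha4|I|\qquad\text{for all subspaces }Z.\tag{2.5}$$
This suffices. Points within distance $1/2$ of $Z$ contribute at least $3/4$ each, while $\alpha/4\le1/8$, and removing antipodes loses at most a factor $2$.

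We induct on $|I|$, the empty case being trivial. Pick points $\sigma_1,\sigma_2,\dots$ of $I$ as follows. The *load* of a point is its squared projection onto the span of the points picked so far. At each step, pick a remaining point of largest load, and then discard every remaining point whose new load exceeds $\alpha$. Let $J\subsetneq I$ be the set of discarded points.

The picked sequence has $a_j\le\alpha$, so $\sum_ja_j\le\kappa|I|$. Call step $j$ *heavy* if $a_j>\alpha/4$ and *light* otherwise. Let $Y$ be the span of the $z_j$ from heavy steps. Then $\dim Y\le4\kappa|I|/\alpha$.

Step $j$ increases the load of $\sigma$ by $\langle\sigma,z_j\rangle^2/(1-a_j)$. Before a light step, all remaining loads are at most $\alpha/4$. Thus $|\langle\sigma,z_j\rangle|\le q+\alpha/4=\alpha/2$ for each remaining $\sigma\ne\sigma_j$, and after the step its load is at most $\alpha/2$.

The first step is light. So each discarded point gained more than $\alpha/2$ during heavy steps, which means $\|\Pi_Y\sigma\|^2\ge\alpha/2$ for $\sigma\in J$. The inductive hypothesis, applied to $J$ and $Y$, gives
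$$\frac\alpha2|J|\le\frac{8\kappa}{\alpha}|I|+\frac\alpha4|J|,\qquad\text{that is,}\qquad|J|\le\frac{32\kappa}{\alpha^2}|I|.$$
Finally, the $z_j$ are orthogonal with norm at most $1$. Hence for any $Z$,
$$\sum_{\sigma\in I}\|\Pi_Z\sigma\|^2\le2\sum_j\|\Pi_Zz_j\|^2+2\sum_ja_j+|J|\le2\dim Z+\frac{34\kappa}{\alpha^2}|I|.$$
This is (2.5). ∎

### 2.3 Proof of Theorem 1.1(I)

Choose $\max(E_2,E_3)<E'<E<E_0$ with $y(E)>2\sqrt\theta$. These choices do not depend on $C$. Let $p_{\rm solve}$ be the probability that $A$ reaches $E$.

Fix constants $R,L>0$ and an integer $m>112L$. Call $G$ *good* if Proposition 2.1(a)–(c) and Proposition 2.4 hold, and $D_{2R}(G)\le L$. Define
$$\mathcal B=\Big\{(G,\sigma):\ G\text{ good},\ \sigma\in\mathcal C_E(G),\ \|A(G)\|\ge1,\ \Big\|\tfrac{A(G)}{\|A(G)\|}-\sigma\Big\|\le\tfrac r4\Big\}.$$
By Lemma 2.2 and Markov's inequality,
$$\nu:=\mathbb E\,\#\{\sigma:(G,\sigma)\in\mathcal B\}\ge p_{\rm solve}-Ce^{4R\sqrt\theta}/L-o(1).\tag{2.6}$$

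We estimate in two ways the size of
$$\mathcal F(G')=\{\sigma:(G'+RN^{-1/2}\sigma^{\otimes p},\sigma)\in\mathcal B\}.$$
Its elements are critical points of $h_{G'}$ that the algorithm would find if they were raised by $R/N$.

**Lower bound.** Apply (2.1) to $\mathbb E|\mathcal F(G)|$ and substitute $u\mapsto u-R/N$. The result is the integral for $\nu$ with the extra factor
$$e^{Ru-R^2/2N}\prod_i\Big(1-\frac{pR/N}{pu-\lambda_i(M_\sigma)}\Big).$$
On $\mathcal B$, all denominators are at least $\gamma$. By Proposition 2.1(b) and (1.1), the factor equals $e^{Ry(u)+o(1)}$ uniformly. Since $y$ is increasing,
$$\mathbb E|\mathcal F(G)|\ge e^{Ry(E)-o(1)}\,\nu.\tag{2.7}$$

**Upper bound.** We show that for large $N$ and every $G'$,
$$|\mathcal F(G')|\le112\,D_R(G').\tag{2.8}$$
Suppose $\mathcal F(G')$ is nonempty. Then $B_R(G')$ contains a good $G$, which we fix. In particular $\|G'\|_{\rm inj}\le2K\sqrt N$.

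The points of $\mathcal F(G')$ are $\gamma/2$-wells of $h_{G'}$, so their mutual distances are at least $r$. Each such $\sigma$ has $h_G(\sigma)\ge E-2R/N\ge E'$. By Lemma 2.2 it lies within $r/4$ of some $\hat\sigma\in\mathcal C_{E'}(G)$. The map $\sigma\mapsto\hat\sigma$ is therefore injective.

Let $Z$ be a subspace within distance $1/4$ of every output of $A$ on $B_R(G')$. The outputs appearing in $\mathcal B$ have norm at least $1$, so each $\hat\sigma$ is within $1/4+r/2\le1/2$ of $Z$. Proposition 2.4 gives
$$\min(|\mathcal F(G')|,m)\le7\dim Z.$$
Since $B_R(G')\subseteq B_{2R}(G)$, Lemma 1.3 provides such a $Z$ with $\dim Z\le16L$. Hence $|\mathcal F(G')|<m$. The same lemma also provides such a $Z$ with $\dim Z\le16D_R(G')$, which proves (2.8).

Combining (2.6)–(2.8),
$$p_{\rm solve}\le112\,Ce^{-R(y(E)-2\sqrt\theta)+o(1)}+Ce^{4R\sqrt\theta}/L+o(1).$$
Let $N\to\infty$, then $L\to\infty$, then $R\to\infty$. ∎

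## 3 Extension to the Ising Model

In this section we prove Theorem 1.2(I). Two changes are needed. Rounding is now nonlinear, so we measure the size of a family of states by an entropy. Also, good states come in large clusters, which we count using local Gibbs weights.

Let $\mathsf H$ be the binary entropy function. On $\Sigma$ we use
$$d(\sigma,\tau)=\frac{1-|\langle\sigma,\tau\rangle|}2,$$
the normalized Hamming distance up to a global sign. A set is *$\rho$-separated* if its pairwise distances are at least $\rho$.

For $I\subseteq\Sigma$, let $S(I)$ be the Shannon entropy of the vector $(\sigma_i)_{\sigma\in I}$, where $i$ is uniform in $[N]$. This is a version of the overlap entropy of [BH21]. For fixed $m$, the method of types shows that at most $e^{Ns+o(N)}$ sets of size $m$ have $S\le s$.

### 3.1 Few High States Come From a Subspace

**Lemma 3.1.** *Let $\beta\le1/2$. Suppose $\dim Z\le\beta|I|$, and every point of $I$ is within distance $\beta$ of $\operatorname{sgn}(Z)$. Then $S(I)\le2\mathsf H(\beta)|I|$.*

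*Proof.* Write $I=\{\sigma_1,\dots,\sigma_m\}$. Global sign changes do not affect $S$. So we may assume that $\sigma_j$ differs from $\operatorname{sgn}(x_j)$ in at most $\beta N$ coordinates, for some $x_j\in Z$.

The rows of the matrix with columns $x_1,\dots,x_m$ lie in a subspace of $\mathbb R^m$ of dimension at most $\beta m$. By the Sauer–Shelah lemma, they have at most $e^{m\mathsf H(\beta)}$ sign patterns. Each of the $m$ disagreement indicators adds at most $\mathsf H(\beta)$ to the entropy. ∎

**Proposition 3.2.** *Let $u>0$ and $\beta,\rho\in(0,1/2)$, with $\mathsf H(\beta)<u^2/16$. For $p\ge p_0(u,\beta,\rho)$ and each fixed $m$, the following holds with high probability. Every $\rho$-separated set $I\subseteq\Sigma\cap\{h\ge u\}$ with $|I|\le m$ satisfies*
$$S(I)\ge u^2|I|/8.\tag{3.1}$$
*Consequently, if every point of such a set is within distance $\beta$ of $\operatorname{sgn}(Z)$, then $|I|\le\beta^{-1}\dim Z$.*

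*Proof.* The last statement follows from (3.1) and Lemma 3.1. We prove (3.1) by induction on $m$.

Given a $\rho$-separated set $I=\{\sigma_1,\dots,\sigma_m\}$, let $Y$ be spanned by the eigenvectors of $\sum_j\sigma_j\sigma_j^\top$ with eigenvalue above $2/\beta$. Put
$$\bar\sigma_j=\Pi_Y\sigma_j,\qquad z_j=\sigma_j-\bar\sigma_j,\qquad J=\{j:\|z_j\|^2\ge\beta\}.$$
Then $\dim Y\le\beta m/2$ and $\sum_{i,j}\langle z_i,z_j\rangle^2\le2m/\beta$.

We claim that $|J|\ge m/2$ whenever $I\subseteq\{h\ge u\}$ and (3.1) holds for smaller sets. For $m=1$ this is clear, since $Y=0$. For $m\ge2$, suppose there are $\lceil m/2\rceil<m$ indices outside $J$. Each has $d(\sigma_j,\operatorname{sgn}\bar\sigma_j)\le\|z_j\|^2<\beta$. Lemma 3.1, applied to these points and $Y$, then contradicts (3.1).

It thus suffices to take a union bound over fixed separated sets with $|J|\ge m/2$ and $S(I)<u^2m/8$. Let $n=\lfloor p/3\rfloor$ and define
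$$T_j=(\sigma_j^{\otimes n}-\bar\sigma_j^{\otimes n})^{\otimes2}\otimes\sigma_j^{\otimes(p-2n)},\qquad T=\sum_{j\in J}T_j.$$
We have $\|T_j\|\le1$. For $i\ne j$,
$$|\langle T_i,T_j\rangle|=\big(\langle\sigma_i,\sigma_j\rangle^n-\langle\bar\sigma_i,\bar\sigma_j\rangle^n\big)^2\,|\langle\sigma_i,\sigma_j\rangle|^{p-2n}\le n^2(1-2\rho)^n\langle z_i,z_j\rangle^2.$$
Hence $\|T\|^2\le1.1|J|$ for large $p$, uniformly in $m$.

For $j\in J$, the tensor $T_j-\sigma_j^{\otimes p}$ is a sum of three rank one tensors, each of norm at most $(1-\beta)^{n/2}$. Recall that $K=10p$. If (1.2) holds and $I\subseteq\{h\ge u\}$, then for large $p$,
$$N^{-1/2}\langle G,T\rangle\ge\big(u-3K(1-\beta)^{n/2}\big)|J|\ge0.9u|J|.$$
For fixed $I$, this Gaussian event has probability at most $\exp(-0.81u^2|J|N/2.2)\le e^{-u^2mN/6}$. There are at most $e^{u^2mN/8+o(N)}$ sets to consider, which completes the induction. ∎

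### 3.2 Proof of Theorem 1.2(I)

Choose $\varepsilon>0$ with $E-3\varepsilon>2\sqrt\theta$. Then choose $\beta\in(0,1/2)$ with $\mathsf H(\beta)<\min(E^2/64,\varepsilon^2/2)$, and set
$$\rho=\beta^2/12,\qquad\eta^2=\beta^3/256.$$
Take $p$ large enough for Proposition 3.2 with $u=E/2$. Finally, fix $R,L>0$ and an integer $m>(L/\eta^2+1)/\beta$.

Write $\sigma(G)=\operatorname{sgn}(A(G)-U)$. Let $\mathcal S$ be the event that all of the following hold:

- $h_G(\sigma(G))\ge E$;
- the conclusion of Proposition 3.2 holds, and $D_{2R}(G)\le L$;
- at most $\beta N/4$ coordinates satisfy $|A_i(G)-U_i|\le\beta/(8\sqrt N)$.

The last condition holds with high probability by Hoeffding's inequality for $U$. Thus, if $p_{\rm solve}$ is the probability that $A$ reaches $E$,
$$\mathbb P[\mathcal S]\ge p_{\rm solve}-Ce^{4R\sqrt\theta}/L-o(1).\tag{3.2}$$

We now condition on $U$ and regard $\mathcal S$ as a set of tensors. Define
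$$w_G(\tau)=\frac{e^{\varepsilon Nh_G(\tau)}}{\sum_{\tau':\,d(\tau',\tau)\le2\rho}e^{\varepsilon Nh_G(\tau')}}.$$
Any set of diameter at most $2\rho$ has total weight at most $1$. For $G\in\mathcal S$, let
$$\mathcal T(G)=\{\tau:\ d(\tau,\sigma(G))\le\beta/2,\ h_G(\tau)\ge E-\varepsilon\},$$
and set $\mathcal T(G)=\emptyset$ for $G\notin\mathcal S$.

**The set $\mathcal T(G)$ has weight at least $1/2$ for $G\in\mathcal S$ and large $N$.** Consider the annuli
$$\{\tau:(3j-2)\rho<d(\tau,\sigma(G))\le3j\rho\},\qquad1\le j\le\lfloor1/\beta\rfloor+1.$$
They lie within distance $\beta/2$ of $\sigma(G)$, and points in different annuli are $\rho$-separated. By Proposition 3.2 with $Z=\mathbb R\sigma(G)$, one of them contains no point of energy at least $E/2$.

Let $B$ be the ball about $\sigma(G)$ whose radius is the outer radius of this annulus. Every $\tau\in B\cap\mathcal T(G)$ has its entire $2\rho$-neighborhood in $B$. So the weight of $\mathcal T(G)$ is at least its probability under the measure on $B$ proportional to $e^{\varepsilon Nh_G}$. Since $\sigma(G)\in B$ has energy at least $E$, this probability is at least
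$$1-|B|e^{-\varepsilon^2N}\ge1-2e^{-\varepsilon^2N/2}.$$

**Counting in two ways.** Put $G'_\tau=G'+RN^{-1/2}\tau^{\otimes p}$, and define
$$\mathcal F(G')=\{\tau:\tau\in\mathcal T(G'_\tau)\},\qquad W(G')=\sum_{\tau\in\mathcal F(G')}w_{G'_\tau}(\tau).$$
Shifting the Gaussian measure separately for each $\tau$ gives
$$\mathbb E[W\mid U]=\mathbb E\Big[\sum_{\tau\in\mathcal T(G)}w_G(\tau)\,e^{Rh_G(\tau)-R^2/2N}\,\Big|\,U\Big]\ge\tfrac12e^{R(E-\varepsilon)-o(1)}\,\mathbb P[\mathcal S\mid U].\tag{3.3}$$

In the other direction, let $I$ be a maximal $\rho$-separated subset of $\mathcal F(G')$. The balls of radius $\rho$ about $I$ cover $\mathcal F(G')$. Also $w_{G'_\tau}(\tau)\le e^{2\varepsilon R}w_{G'}(\tau)$. Hence $W(G')\le e^{2\varepsilon R}|I|$.

If $I$ is nonempty, fix $G\in\mathcal S\cap B_R(G')$. All points of $I$ have $h_G\ge E-\varepsilon-2R/N\ge E/2$. Let $Z$ be a subspace within distance $\eta$ of every output of $A$ on $B_R(G')$.

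A perturbation of norm $\eta$ moves at most $\beta N/4$ coordinates by more than $\beta/(8\sqrt N)$. By the last condition defining $\mathcal S$, each $\sigma(G'_\tau)$ with $\tau\in I$ is therefore within distance $\beta/2$ of $\operatorname{sgn}(Z+\mathbb RU)$. So $\tau$ itself is within distance $\beta$ of this set. Proposition 3.2 gives
$$\min(|I|,m)\le(\dim Z+1)/\beta.$$

As in Subsection 2.3, we apply Lemma 1.3 first to $B_{2R}(G)$, obtaining $|I|<m$, and then to $B_R(G')$. This yields
$$W(G')\le e^{2\varepsilon R}\,\big(D_R(G')/\eta^2+1\big)/\beta.$$
Comparing with (3.3) and averaging over $U$,
$$\mathbb P[\mathcal S]\le\frac2\beta\,e^{-R(E-3\varepsilon)+o(1)}\Big(\frac{Ce^{2R\sqrt\theta}}{\eta^2}+1\Big).$$
Insert this in (3.2), and let $N\to\infty$, then $L\to\infty$, then $R\to\infty$. ∎

## 4 Matching Low Degree Upper Bounds

Both upper bounds follow from one construction. Suppose that $(G,\omega)$ determines a finite set $\mathcal X(G)\subset\mathbb S$ of *candidates*. Give each candidate the *score* $X_\sigma=Nh_G(\sigma)-m_N$, where $m_N$ is deterministic. Let $\tilde G$ be an independent copy of $G$, and put
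$$G_s=e^{-s/N}G+\sqrt{1-e^{-2s/N}}\,\tilde G.$$
The same $\omega$ is used for $G$ and $G_s$.

In this section $y>0$ is a constant, and $\xi_1>\xi_2>\cdots$ are the points of a Poisson process of intensity $e^{-yx}dx$. We assume:

- **(H1)** For each $k$, the $k$ largest scores converge jointly in law to $(\xi_1,\dots,\xi_k)$.
- **(H2)** For each $L$, the largest value of $|\langle\sigma,\sigma'\rangle|$ over distinct candidates with scores in $[-L,L]$ tends to $0$ in probability.
- **(H3)** For each $L,s>0$, with high probability every candidate $\sigma$ with $|X_\sigma|\le L$ has a partner $\sigma'\in\mathcal X(G_s)$ with $\|\sigma'-\sigma\|=o_{\mathbb P}(1)$, whose score for $G_s$ is
$$X_\sigma-ys+\sqrt{2s}\,\langle\tilde G,\sigma^{\otimes p}\rangle+o_{\mathbb P}(1).$$

**Proposition 4.1.** *Assume (H1)–(H3), and let $\sigma_*$ be the candidate of highest score. For all $\theta>y^2/4$ and $\varepsilon>0$, there are $C$ and a $(\theta,C)$-algorithm such that for large $N$,*
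$$\mathbb P\Big[\|A\|\ge1\text{ and }\big\|A/\|A\|-\sigma_*\big\|\le\varepsilon\Big]\ge1-\varepsilon.$$
*The algorithm uses no auxiliary randomness other than $\omega$.*

### 4.1 Main Argument

We write $\hat\psi$ for the unitary Fourier transform.

**Lemma 4.2.** *Let $\psi\in C_c(\mathbb R)$ be real, and set*
$$f(x)=e^{yx/2}\psi(x),\qquad F(G)=\sum_{\sigma\in\mathcal X(G)}f(X_\sigma)\,\sigma.$$
*There is a function $\bar F$, equal to $F$ with high probability, such that $\mathbb E\|\bar F\|^2\to\|\psi\|_2^2$ and*
$$\limsup_{N\to\infty}\sum_{j>\theta N}\mathbb E\|\bar F^{=j}\|^2\le\int_{y^2/4+k^2\ge\theta}|\hat\psi(k)|^2\,dk.$$

*Proof.* By (H1) and (H2), $\|F\|^2$ converges in law to $\sum_jf(\xi_j)^2$, whose mean is $\|\psi\|_2^2$. Set $\bar F=F\,\mathbf 1\{\|F\|\le\ell_N\}$, where $\ell_N\to\infty$ slowly enough that $\mathbb E\|\bar F\|^2\to\|\psi\|_2^2$. Then $\|\bar F\|^2$ is uniformly integrable, and hence so is $\langle\bar F(G),\bar F(G_s)\rangle$.

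The double sum $\langle F(G),F(G_s)\rangle$ has a tight number of nonzero terms. By (H3), and (H2) applied to $G_s$, only the terms pairing a candidate with its partner survive in the limit. Given $(G,\omega)$, the relevant variables $\langle\tilde G,\sigma^{\otimes p}\rangle$ are standard Gaussians with vanishing correlations. So the double sum converges in law to
$$\sum_jf(\xi_j)\,f(\xi_j-ys+\sqrt{2s}\,\zeta_j),$$
where the $\zeta_j$ are independent standard Gaussians.

Taking expectations and expanding the square in the Gaussian kernel,
$$\begin{aligned}\sum_je^{-sj/N}\,\mathbb E\|\bar F^{=j}\|^2&\longrightarrow\iint f(x)f(x')\,\frac{e^{-(x'-x+ys)^2/4s}}{\sqrt{4\pi s}}\,e^{-yx}\,dx\,dx'\\&=e^{-sy^2/4}\iint\psi(x)\psi(x')\,\frac{e^{-(x'-x)^2/4s}}{\sqrt{4\pi s}}\,dx\,dx'\\&=\int e^{-s(y^2/4+k^2)}\,|\hat\psi(k)|^2\,dk.\end{aligned}$$
By the continuity theorem for Laplace transforms, the measures $\sum_j\mathbb E\|\bar F^{=j}\|^2\delta_{j/N}$ converge weakly to the image of $|\hat\psi|^2dk$ under $k\mapsto y^2/4+k^2$. The portmanteau theorem finishes the proof. ∎

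The next fact is classical.

**Lemma 4.3.** *Let $b>0$ and $L\in\mathbb R$. The real functions $\phi\in L^2(\mathbb R)$ with $\hat\phi$ supported in $[-b,b]$ restrict to a dense subset of $L^2(-\infty,L]$.*

*Proof.* Suppose $g\in L^2(-\infty,L]$ is orthogonal to all of them. Then $\hat g$ vanishes on $[-b,b]$. Up to a unimodular factor, $\hat g$ is the boundary value of a function in the Hardy space of a half-plane. Such a function cannot vanish on a set of positive measure unless it is zero. ∎

*Proof of Proposition 4.1.* Let $\delta\in(0,1/10)$. Choose $L$, and then $\lambda>y/2$, such that with probability at least $1-2\delta$,
$$|\xi_1|<L\qquad\text{and}\qquad\sum_{j\ge2}e^{2\lambda(\xi_j-\xi_1)}\le\delta^2.$$
Put $f_0(x)=2e^{\lambda(x+L)}$, so that $e^{-yx/2}f_0\in L^2(-\infty,L]$.

Choose $b>0$ with $y^2/4+b^2<\theta$. By Lemma 4.3 and the density of $C_c$, there are $\phi$ with $\hat\phi$ supported in $[-b,b]$, and $\psi\in C_c(\mathbb R)$, such that
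$$\|\psi-e^{-yx/2}f_0\|^2_{L^2(-\infty,L]}\le\delta^3,\qquad\|\psi-\phi\|_{L^2(\mathbb R)}^2\le\delta^3.\tag{4.1}$$
With $f,F,\bar F$ as in Lemma 4.2, define
$$A=\sum_{j\le\theta N}\bar F^{=j}.$$
For large $N$ this is a $(\theta,\|\psi\|_2^2+1)$-algorithm.

Lemma 4.2 and the second bound in (4.1) give $\limsup\mathbb E\|A-\bar F\|^2\le\delta^3$. Therefore $\|A-F\|\le\delta$ with probability at least $1-\delta-o(1)$.

The first bound in (4.1) says that $\mathbb E\sum_{\xi_j\le L}(f-f_0)(\xi_j)^2\le\delta^3$. So this sum is at most $\delta^2$ with probability at least $1-\delta$. It follows that with probability at least $1-3\delta$,
$$f(\xi_1)>\tfrac34f_0(\xi_1)\ge\tfrac32,\qquad\Big(\sum_{j\ge2}f(\xi_j)^2\Big)^{1/2}\le\delta f_0(\xi_1)+\delta<2\delta f(\xi_1).$$
By (H1) and (H2), with probability at least $1-4\delta-o(1)$ we then have
$$f(X_{\sigma_*})>\tfrac32\qquad\text{and}\qquad\big\|A/f(X_{\sigma_*})-\sigma_*\big\|\le3\delta.$$
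These imply $\|A\|\ge1$ and $\big\|A/\|A\|-\sigma_*\big\|\le6\delta$. Take $\delta\le\varepsilon/6$. ∎

### 4.2 Proof of Theorem 1.1(II)

Let $y=c_p$, and let the candidates be the critical points of $h$ on $\mathbb S$. For even $p$, keep only those with positive first coordinate.

Subag and Zeitouni [SZ17, Theorem 1 and Corollary 2] prove that for a suitable $m_N=NE_0+O(\log N)$, the scores converge to a Poisson process of intensity $e^{-c_px}dx$, and their maximum converges to its top point. This is (H1). Proposition 2.1(d) gives (H2).

Property (H3) is a version of [SZ17, Lemma 8], and we include the short calculation. We have $e^{s/N}h_{G_s}=h_G+\eta h_{\tilde G}$, where $\eta^2=2s/N+O(N^{-2})$. With high probability, each candidate $\sigma$ with $|X_\sigma|\le L$ is a $\gamma$-well, and (1.2) holds for both tensors. By Taylor expansion, $h_G+\eta h_{\tilde G}$ has a local maximum $\sigma'$ within distance $O(\eta)$ of $\sigma$, with value
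$$h_G(\sigma)+\eta h_{\tilde G}(\sigma)+\frac{\eta^2}2\big\langle g,(ph_G(\sigma)-M_\sigma)^{-1}g\big\rangle+O(\eta^3).$$
Here $g$ is the spherical gradient of $h_{\tilde G}$ at $\sigma$. Given $G$, it has law $\mathcal N(0,\frac pNI)$ on $\sigma^\perp$.

By Proposition 2.1(b)–(c) and (1.1), the quadratic form converges in probability to $E_0-c_p$. Multiplying by $Ne^{-s/N}$, the score changes by
$$-sE_0+\sqrt{2s}\,\langle\tilde G,\sigma^{\otimes p}\rangle+s(E_0-c_p)+o_{\mathbb P}(1),$$
as required. By the joint rotational invariance of $(G,\tilde G)$, a fixed hyperplane separates one of these pairs $\sigma,\sigma'$ with probability $o(1)$. So $\sigma'$ is a candidate for even $p$ as well.

Proposition 4.1 now gives a deterministic algorithm that approximates a global maximizer. The energy claim follows from Proposition 2.1(a), since $h$ is $pK$-Lipschitz, after decreasing $\varepsilon$. ∎

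### 4.3 Proof of Theorem 1.2(II)

Choose $y$ with $E<y<\min(2\sqrt\theta,\sqrt{2\log2})$, and set
$$m_N=Ny,\qquad n_N=\sqrt{2\pi N}\,e^{Ny^2/2}.$$
Using $\omega$, make each point of $\Sigma$ with positive first coordinate a candidate independently with probability $2^{1-N}n_N$. Poisson statistics on random subsets of the cube were studied in [BGK08]. We verify what we need directly, by Berman's normal comparison method [Ber64].

Property (H3) is immediate with $\sigma'=\sigma$. A single score has density $n_N^{-1}e^{-yx-x^2/2N}$. Two scores with correlation of absolute value at most $\varrho<1$ have joint density on $[-L,L]^2$ at most
$$\Gamma(\varrho)=C_L\,n_N^{-2}(1-\varrho^2)^{-1/2}\exp\Big(\frac{Ny^2\varrho}{1+\varrho}\Big).$$

Let $\mathcal I(t)=\log2-\mathsf H(\frac{1-t}2)\ge t^2/2$. Two uniform points of $\Sigma$ have absolute overlap $t$ with probability at most $2e^{-N\mathcal I(t)}$. For large $p$ there is $c>0$ such that
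$$\frac{y^2t^p}{1+t^p}\le(1-c)\,\mathcal I(t)\qquad\text{for }0\le t\le1.\tag{4.2}$$
To see this, choose $t_0<1$ with $\mathcal I(t_0)>y^2/2$. For $t\ge t_0$ the left side is at most $y^2/2$. For $t\le t_0$ it is at most $y^2t_0^{p-2}t^2$, which is at most $t^2/4$ when $p$ is large.

Distinct candidates have absolute overlap $t\le1-2/N$, and their scores have correlation $\pm t^p$. By (4.2), the expected sum of $\Gamma(t^p)$ over pairs with $t>N^{-2/5}$ is at most $N^{O(1)}e^{-cN^{1/5}/2}$. This proves (H2).

The other pairs have $Nt^p\le N^{-1/5}$ and $\Gamma(t^p)=O(n_N^{-2})$. Therefore
$$\mathbb E\sum_{\text{pairs}}Nt^p\,\Gamma(t^p)\to0.\tag{4.3}$$

Let $g\ge0$ be smooth and supported in $[-L,L]$. The mixed second derivatives of $\exp(-\sum_\sigma g(X_\sigma))$ are bounded by $|g'(X_\sigma)g'(X_{\sigma'})|$. By Gaussian interpolation and (4.3), its expectation changes by $o(1)$ when the scores are replaced by independent ones. For independent scores, the expectation tends to
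$$\exp\Big(-\int(1-e^{-g(x)})\,e^{-yx}dx\Big),$$
the Laplace functional of the Poisson process. The expected number of scores above $L$ is at most $e^{-yL}/y$, so (H1) follows.

Apply Proposition 4.1 with accuracy $\delta\le\varepsilon$, and output $2A$. On the event in that proposition, all but $4\delta^2N$ coordinates of $2A$ have the same sign as $\sigma_*$ and magnitude above $N^{-1/2}$. Hence $\|\operatorname{sgn}(2A-U)-\sigma_*\|\le4\delta$. By (1.2) and (H1), the rounded output has energy at least $y-4pK\delta-o_{\mathbb P}(1)$. This exceeds $E$ when $\delta$ is small enough. ∎
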